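# The Full Deep Taylor Decomposition Sees The Class, With The Wrong Sign

Claude

*Autonomous unpublished manuscript*

## Abstract

The Deep Taylor Decomposition (DTD) explains a neural network by expanding each neuron's relevance around a root point, layer by layer. In practice, this recursion is replaced by a train-free approximation, whose saliency maps are known to ignore the explained class. We ask what the recursion computes without the approximation. For wide ReLU networks of any fixed depth of at least four, we prove that the full DTD is approximately a class-independent template times the network output *minus* an occlusion score. It therefore responds to the class, but in the wrong direction. If two features have the same value and the first layer treats them symmetrically, the less important one receives more relevance. In a random network that scores similarity to a prototype, the saliency map of a uniform input reverses the prototype's order. In general networks, we show that the full DTD is #P-hard to compute.

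## 1 Introduction

Saliency maps have no ground truth, so trust in an attribution method often rests on its derivation. For Layer-wise Relevance Propagation (LRP; Bach et al., 2015), this derivation is the *Deep Taylor Decomposition* (DTD; Montavon et al., 2017). It has two steps. First, the relevance of each neuron is viewed as a function of the layer below and expanded to first order at a root point. Second, this function is replaced by the neuron's activation times a constant. We call the first step alone the *full DTD*. Both steps together give the *train-free DTD*, with the familiar $z^+$- and $\gamma$-rules.

Sixt et al. (2020) showed that the $z^+$-rule multiplies non-negative matrices whose product approaches rank one. The normalized map then no longer depends on the class. Sixt & Landgraf (2022) looked for the cause in the theory. They proved that locally constant roots reduce the recursion to a form of gradient×input, and found that the standard roots leave the input's linear region. They also gave pseudocode for both the full and the train-free DTD.

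The rank-one argument, however, covers only the second of these algorithms. The full DTD re-evaluates the upper layers at every root, so it is not a product of fixed matrices. One might hope that the approximation alone is at fault. *What does the full DTD compute with the standard roots? Does it recover the class information that the train-free DTD loses?*

Section 3 defines both methods. In Section 4, we contribute: **(C1)** a derivative-free formula for the full DTD; **(C2)** our main result, that in wide networks the class enters as a negative occlusion score; **(C3)** a proof that this reverses the order of importance among otherwise symmetric features; **(C4)** the limit of the full DTD in networks with Gaussian hidden layers; **(C5)** hardness results for evaluating it in general. Section 5 gives two examples, one with only four hidden neurons.

## 2 Related Work

Insensitivity to the class or to the upper layers was documented by Adebayo et al. (2018) and Gu et al. (2018). Nie et al. (2018) explained it for Guided Backpropagation using random networks, and Sixt et al. (2020) for the $z^+$-rule. Gu et al. also asked whether truncating the Taylor series is responsible. They showed that higher-order terms leave the rules unchanged if relevance equals activation, and noted that this premise fails below the last layer. We make no such assumption.

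Recent theory bounds the values of LRP maps (Binder et al., 2025) and describes LRP through measures on walks (Xiong et al., 2026) or entropic projections (Gibaru & Nyiri, 2026). These works study the propagation rules. The closest study of the recursion itself is Sixt & Landgraf (2022). We know of no published result on its class dependence or its complexity under the standard roots. Hardness is known for other explanations, such as SHAP (Van den Broeck et al., 2022).

Our formula resembles occlusion (Zeiler & Fergus, 2014) and RISE (Petsiuk et al., 2018). RISE averages the output over masked inputs in which a pixel is kept. The full DTD turns out to average over inputs in which the pixel is dimmed.

## 3 Background

### 3.1 Networks and Root Points

An $n$-layered ReLU network is $f=f_n\circ\dots\circ f_1$, where $f_l(a)=[z_l(a)]^+$ and $z_l(a)=W_la+b_l$. As in Montavon et al. (2017), the biases are non-positive. Inputs are non-negative. The activations are $a_1=x$ and $a_{l+1}=f_l(a_l)$. The last layer contains only the explained logit, so $W_n=v^\top$ and $f$ is scalar.

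For each layer, fix $\gamma_l\in(0,\infty]$ and put $\lambda_l=1/(1+\gamma_l)$. Let $\varphi_l(t)=1$ for $t>0$ and $\varphi_l(t)=\lambda_l$ for $t\le0$. Define
$$P_l=W_l\odot\varphi_l(W_l),\qquad Z_l(a)=P_la,\qquad p^\top=P_n .$$
This is the $\gamma$-rule (Montavon et al., 2019). The case $\gamma_l=\infty$ is the $z^+$-rule, with zero weights treated as missing connections.

**Definition 1 (Standard root).** Neuron $j$ of layer $l$, with weight vector $w_j$, is *active* at $a\ge0$ if $z_{l,j}(a)>0$. Set $\rho_{l,j}(a)=z_{l,j}(a)/Z_{l,j}(a)$ if it is active, and $\rho_{l,j}(a)=0$ otherwise. Its root is
$$\tilde a^{(j)}=a-\rho_{l,j}(a)\;a\odot\varphi_l(w_j).$$

Since $Z_l(a)\ge z_l(a)$, we have $0\le\rho_{l,j}\le1$ and $0\le\tilde a^{(j)}\le a$. A root is thus a dimmed copy of $a$. An active neuron satisfies $z_{l,j}(\tilde a^{(j)})=0$, and every neuron satisfies
$$w_{ji}\big(a_i-\tilde a^{(j)}_i\big)=a_i\,P_l[j,i]\,\rho_{l,j}(a).\tag{1}$$

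### 3.2 The Full and the Train-Free DTD

**Definition 2 (Full DTD).** Let $R^{n+1}(a)=a$ and
$$R^l(a)=\sum_{j\text{ active}}\nabla\big(R^{l+1}_j\circ f_l\big)(\tilde a^{(j)})\odot\big(a-\tilde a^{(j)}\big).\tag{2}$$
As usual in DTD, the gradient is taken from the active side, that is, within $\{a'\ge0:z_{l,j}(a')>0\}$. The saliency map is $R(x)=R^1(x)$.

**Definition 3 (Train-free DTD).** Let $\hat c^{\,n+1}=1$ and
$$\hat c^{\,l}_i(a)=\sum_jP_l[j,i]\,\rho_{l,j}(a)\,\hat c^{\,l+1}_j\big(f_l(a)\big).\tag{3}$$
The saliency map is $\hat R(x)=x\odot\hat c^{\,1}(x)$.

Because $Z_{l,j}\rho_{l,j}=[z_{l,j}]^+$, the train-free DTD is conservative: $a_l\cdot\hat c^{\,l}(a_l)=f(x)$ in every layer.

**Remark 1 (Admissibility).** Equation 2 is the recursion in Definition 3 of Sixt & Landgraf (2022). They additionally require each root to lie in a linear region of the relevance function, and show that the standard roots can violate this. We keep the standard roots and discard the Taylor residual, as Montavon et al. (2017) prescribe. Our results describe the consequence of the violation.

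## 4 Analysis of the Full Recursion

All proofs are in Appendix A.

### 4.1 The Full DTD Needs No Derivatives

The quotient $\rho_{l,j}$ can jump where $z_{l,j}=Z_{l,j}=0$. To exclude this, put $U_{n+1}=[0,\infty)$. Let $U_l$ consist of those $a\ge0$ at which every neuron $j$ has either $z_{l,j}(a)<0$, or $Z_{l,j}(a)>0$ and $f_l(\tilde a^{(j)})\in U_{l+1}$. If all biases are negative, $U_l$ is the whole non-negative orthant.

**Proposition 1 (C1).** *Let $c^{n+1}=1$ and*
$$c^l_i(a)=\sum_jP_l[j,i]\,\rho_{l,j}(a)\,c^{l+1}_j\big(f_l(\tilde a^{(j)})\big).\tag{4}$$
*If $f_l(\tilde a^{(j)})\in U_{l+1}$ for every active $j$, in particular if $a\in U_l$, then $R^l(a)$ exists and equals $a\odot c^l(a)$.*

Equations 3 and 4 both unroll into sums over paths through the network. In equation 4, each path has its own forward pass, which moves to the root of every neuron that the path visits.

### 4.2 The Class Enters as a Negative Occlusion Score

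Let all hidden layers have width $N$. The next definition asks that the weights and activations be spread out, and that the matrices $P_l$ be close to rank one. It is deterministic and can be checked on a given network.

**Definition 4 (Regularity).** Let $K\ge2$. The network is *$K$-regular at an input $y$* if its activations $a_l=a_l(y)$ satisfy the following.

- **(R1)** For $2\le l<n$: $\|W_l\|_{\rm op}\le K$, and all entries of $W_l$ have magnitude at most $K/\sqrt N$.
- **(R2)** For $2\le l<n$: $P_l=\kappa_l\mathbf 1\mathbf 1^\top+E_l$, with $1/K\le\kappa_l\sqrt N\le K$ and $\|E_l\|_{\rm op}\le K$.
- **(R3)** For $2\le l\le n$: $\|a_l\|_\infty\le K$ and $\|a_l\|_1\ge N/K$.
- **(R4)** For $2\le l<n$: $\|E_la_l\|_\infty\le K$. Also, $\|E_2^\top a_3\|_\infty\le K$.
- **(R5)** $v\ne0$ and $p\cdot a_n\ge N\|v\|_\infty/K$.

For an active first-layer neuron $j$ with weights $w_j$ and root $\tilde x^{(j)}$, put
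$$\omega_{ij}=\frac{w_{ji}(x_i-\tilde x_i^{(j)})}{\|f_1(\tilde x^{(j)})\|_1},\qquad \hat\omega_{ij}=\frac{w_{ji}(x_i-\tilde x_i^{(j)})}{\|f_1(x)\|_1}.$$
For inactive neurons, both are zero. These numbers depend only on the input and the first layer.

**Proposition 2 (C2).** *For every $n\ge4$ there is an exponent $q$ with the following property. Suppose that $N\ge K^q$ and that the network is $K$-regular at $x$ and at all first-layer roots. Then $R(x)$ exists, and for every feature $i$,*
$$\Big|R_i(x)-\sum_j\omega_{ij}\,f(\tilde x^{(j)})\Big|\le K^q\|v\|_2\sum_j|\omega_{ij}|,\tag{5}$$
$$\Big|\hat R_i(x)-f(x)\sum_j\hat\omega_{ij}\Big|\le K^q\|v\|_2\sum_j|\hat\omega_{ij}|.\tag{6}$$

If the last layer has weights of order $1/N$ and an output of order one, then $\|v\|_2=O(N^{-1/2})$ and the errors are small. Remark 3 in the appendix treats a randomly initialized last layer.

Equation 6 is a version of the known collapse: the logit only rescales the train-free map. Equation 5 behaves differently. With the $z^+$-rule in the first layer, $\omega_{ij}\ge0$, and $\omega_{ij}>0$ exactly when root $j$ dims feature $i$. If $s_i=\sum_j\omega_{ij}>0$, define the occlusion score
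$$O_i=\sum_j\frac{\omega_{ij}}{s_i}\Big(f(x)-f(\tilde x^{(j)})\Big).$$
This is the average loss of output over the roots that dim feature $i$. Equation 5 becomes
$$\boxed{\,R_i(x)=s_i\,\big(f(x)-O_i+\varepsilon_i\big),\qquad|\varepsilon_i|\le K^q\|v\|_2.\,}\tag{7}$$
The template $s$ is the same for all classes. The more a logit loses when a feature is dimmed, the less relevance the feature receives. The main term contains no factor that decays with depth.

**Remark 2 (Where the sign comes from).** Write $h=f_1$ and $G=f/\|h\|_1$. The proof shows that the relevance of first-layer neuron $j$ at an input $y$ is close to $h_j(y)G(y)$. The train-free DTD redistributes $h_j(x)G(x)$, whereas the first-order Taylor term redistributes $h_j(x)G(\tilde x^{(j)})$. The residual $h_j(x)\big(G(x)-G(\tilde x^{(j)})\big)$ is an occlusion score for $G$. Discarding it subtracts this score from a class-insensitive map.

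### 4.3 The Order of Importance Is Reversed

To compare two features, we must account for the template. We do so by symmetry. Let $\mu$ be a distribution of first-layer neurons $(w,b)$ with $b\le0$ and finite mean. Let $\tilde x$ be the root of $(w,b)$ at $x$, and let $M(y)=\mathbb E_\mu[w\cdot y+b]^+$.

**Assumption 1.** The input $x$ and $\mu$-almost all roots lie in a compact set $Q\subset\mathbb R^d_{\ge0}$ on which $M>0$.

For a continuous function $F$, define
$$\mathcal D_i[F]=\mathbb E_\mu\Big[w_i(x_i-\tilde x_i)\,\frac{F(\tilde x)}{M(\tilde x)}\Big].\tag{8}$$
If $\mu$ is the empirical distribution of the first layer, then $\mathcal D_i[f]$ is exactly the main term of equation 5.

Let $\sigma$ exchange the coordinates $i$ and $k$. We say that $F$ *prefers $i$ to $k$* if $F(y)>F(\sigma y)$ for all $y\ge0$ with $y_i>y_k$. For a linear function, this means that $i$ has the larger coefficient. The notion is a continuous version of the desirability relation for cooperative games (Maschler & Peleg, 1966).

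**Proposition 3 (C3).** *Under Assumption 1, let $x_i=x_k>0$ and let $\mu$ be invariant under $w\mapsto\sigma w$. Suppose that, with positive probability, a neuron is active at $x$ and has $w_i>0\ge w_k$. If $F$ prefers $i$ to $k$, then for every $\gamma_1\in(0,\infty]$,*
$$\mathcal D_i[F]<\mathcal D_k[F].$$

In the same situation, deleting feature $i$ lowers $F$ strictly more than deleting feature $k$. Gradient×input, where defined, gives $i$ at least as much relevance as $k$.

### 4.4 The Reversal Occurs in Random Networks

Fix the input $x\in\mathbb R^d_{\ge0}$, the depth $n\ge4$ and the rules. Draw the first-layer neurons independently from a sub-Gaussian distribution $\mu$. Independently, draw the entries of $W_2,\dots,W_{n-1}$ from $\mathcal N(0,2/N)$, and set $b_2,\dots,b_n$ to zero. The last layer $v$ may depend on all other weights, so it may be trained. Limits are in probability as $N\to\infty$.

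**Proposition 4 (C4).**

*(a) Let Assumption 1 hold, and let $F$ be continuous and positive on $Q$. Suppose that $\|v\|_\infty\le(\log N)^r/N$ with probability tending to one, for a fixed $r\ge1$. Suppose also that the maximum of $|f-F|$ over $x$ and the first-layer roots tends to zero. Then*
$$R_i(x)\to\mathcal D_i[F],\qquad \hat R_i(x)\to\frac{F(x)}{M(x)}\,\mathbb E_\mu\big[w_i(x_i-\tilde x_i)\big].$$

*(b) Let $d\ge2$ and let all entries of $x$ be positive. Under $\mu$, let $b=0$ and let $w$ be standard Gaussian, conditioned on having a negative entry. For a non-zero prototype $x^*\ge0$, take $v=a_n(x^*)/N$. If $x_i=x_k$ and $x^*_i>x^*_k$, then the limit of $f$ prefers $i$ to $k$, but $R_i(x)-R_k(x)$ tends to a strictly negative constant. The difference $\hat R_i(x)-\hat R_k(x)$ tends to zero.*

For a uniformly gray input, the full DTD thus ranks the prototype's darkest pixels first and its brightest pixels last. The conditioning in (b) removes an event of probability $2^{-d}$ per neuron. On that event, the root is the origin, where all the quotients $z/Z$ degenerate.

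### 4.5 The Full DTD Is Intractable in General

Equation 4 sums over at most $N^{n-1}$ paths. Without regularity, the linear growth of this exponent cannot be avoided.

**Proposition 5 (C5).** *Consider the $z^+$-rule on networks with rational weights, negative biases and output $f(x)=1$.*

*(a) Computing $R_1(x)$ is #P-hard, and deciding whether $R_1(x)>0$ is NP-hard. This holds even for binary inputs, weights in $\{-2,-1,0,2\}$ and biases in $\{-2,-1\}$.*

*(b) Under the Exponential Time Hypothesis, no algorithm decides whether $R_1(x)>0$ in time $g(n)\,L^{o(n)}$, where $L$ is the size of the instance and $g$ is any computable function.*

In particular, approximating $R_1(x)$ within any multiplicative factor is NP-hard. Unless $\mathrm P=\mathrm{NP}$, no efficient propagation rule implements the full DTD.

## 5 Examples

Both examples use the $z^+$-rule and an input with positive entries.

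### 5.1 Four Hidden Neurons

Take the hidden layer $h=(x_1,x_2,x_1,x_2)$ and the two logits
$$f^A=[h_1+h_2-h_4]^+=x_1,\qquad f^B=[h_1+h_2-h_3]^+=x_2 .$$
For either logit $f$, equation 4 gives $c^2(h)=(1,1,0,0)\,f/(h_1+h_2)$. The roots of $h_1$ and $h_2$ are $(0,x_2)$ and $(x_1,0)$. Hence
$$R(x)=\Big(x_1\frac{f(0,x_2)}{x_2},\;x_2\frac{f(x_1,0)}{x_1}\Big).$$

| Logit | Gradient×input | Train-free DTD | Full DTD |
|---|---|---|---|
| $f^A=x_1$ | $(x_1,0)$ | $\propto(x_1,x_2)$ | $(0,x_2)$ |
| $f^B=x_2$ | $(0,x_2)$ | $\propto(x_1,x_2)$ | $(x_1,0)$ |

The two full maps have disjoint supports, so they pass any test that only asks whether the map changes with the class. Yet each places all relevance on the feature that its logit ignores.

### 5.2 The Effect Does Not Fade With Depth

In Proposition 4(a), let each first-layer neuron copy one of $d\ge2$ features, chosen uniformly. The roots are the inputs $x_{-i}$, in which feature $i$ is set to zero. Equation 8 gives
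$$R_i(x)\to\frac{x_i}{\|x\|_1-x_i}\,F(x_{-i}).$$
For linear $F$, the last factor is $F(x)-x_i\partial_iF(x)$, the output minus gradient×input.

At every depth, a suitable last layer realizes any positive values on $x,x_{-1},\dots,x_{-d}$ (Appendix A.4). Take $x=(1,1)$ and the values of $F(y)=y_1+\epsilon y_2$, with $\epsilon>0$ small. Deleting the first feature removes almost the whole output. For every $n\ge4$, the train-free map tends to $\frac{1+\epsilon}2(1,1)$, and the full map tends to $(\epsilon,1)$.

## 6 Conclusion

The train-free approximation is responsible for DTD's class insensitivity in the networks we studied, but removing it does not repair the method. The full recursion responds to the class by subtracting an occlusion score. Among symmetric features, the approximation produces a tie, and the full recursion produces the wrong order. A more faithful implementation of the theory can therefore give a worse explanation.

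Propositions 2 and 4 concern dense networks whose width is large for their depth, and we have not optimized the constants. We have not measured the effect in trained convolutional networks or quantified its dependence on the input dimension. For features with different values, equation 7 still determines the sign of the occlusion term, but the template also affects the ranking.

### Broader Impact Statement

The reversal concerns the recursion used to justify LRP, and our results do not show that deployed LRP maps are reversed. They do show that neither closeness to the full DTD nor sensitivity to the class is, by itself, evidence that an explanation is correct.

## A Proofs

### A.1 Proof of Proposition 1

We use downward induction on $l$. Along with the claim, we show that $U_l$ is relatively open in the orthant and that $c^l$ is continuous on it. For $l=n+1$, we have $R^{n+1}(a)=a\,c^{n+1}$ and there is nothing to prove.

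Let $a\in U_l$. If $z_{l,j}(a)<0$, the $j$-th term of equation 4 vanishes near $a$. Otherwise $Z_{l,j}>0$ near $a$, so $\rho_{l,j}=[z_{l,j}]^+/Z_{l,j}$ and the root are continuous there. The image of the root under $f_l$ therefore stays in $U_{l+1}$. This proves openness and continuity.

Now let $j$ be active at a point $a$, and suppose $f_l(\tilde a)\in U_{l+1}$ for $\tilde a=\tilde a^{(j)}$. For $a'$ near $\tilde a$ on the active side, the induction hypothesis and $z_{l,j}(\tilde a)=0$ give
$$R^{l+1}_j(f_l(a'))=\big(w_j\cdot(a'-\tilde a)\big)\,c^{l+1}_j(f_l(a'))=c^{l+1}_j(f_l(\tilde a))\;w_j\cdot(a'-\tilde a)+o(\|a'-\tilde a\|).$$
The gradient in equation 2 is thus $c_j^{l+1}(f_l(\tilde a))\,w_j$. Equation 1 now yields $R^l(a)=a\odot c^l(a)$. ∎

### A.2 Proof of Proposition 2

Fix an input $y$ at which the network is $K$-regular. Write $a_l=a_l(y)$ and $f=f(y)$. The letter $C$ stands for a power of $K$ whose exponent depends only on $n$ and may change between lines. We take $N$ larger than a sufficiently high such power.

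For a path $\pi=(j_3,\dots,j_n)\in\{1,\dots,N\}^{n-2}$, put $a_2^\pi=a_2$. Let $a^\pi_{l+1}$ be the image under $f_l$ of the root of neuron $j_{l+1}$ at $a_l^\pi$. Thus $a_l^\pi$ depends only on $j_3,\dots,j_l$. Set $\eta=\max_\pi|v\cdot(a_n^\pi-a_n)|$. We will show that $a_2\in U_2$ and
$$\big\|c^2(a_2)-\hat c^{\,2}(a_2)\big\|_\infty\le\frac CN\Big(\eta+\frac f{\sqrt N}\Big),\qquad\Big\|\hat c^{\,2}(a_2)-\frac f{\|a_2\|_1}\mathbf 1\Big\|_\infty\le\frac{Cf}{N^{3/2}}.\tag{9}$$
Montavon et al. (2018) argued informally that the coefficients are nearly constant. The first estimate confirms this for moves to the roots of the wide layers. It does not apply to moves to the first-layer roots, which change $y$ itself.

**Step 1: Every path stays close to the forward pass.** Let $2\le l<n$. By (R2)–(R4),
$$Z_{l,k}(a_l)=\kappa_l\|a_l\|_1+(E_la_l)_k\ge\frac{\sqrt N}{K^2}-K\ge\frac{\sqrt N}{2K^2}.\tag{10}$$
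Let $a'\ge0$ satisfy $\|a'-a_l\|_2\le D\le\sqrt N/(4K^3)$. The rows of $W_l$ and $P_l$ have norm at most $K$. Replacing $a_l$ by $a'$ therefore changes $z_{l,k}$ and $Z_{l,k}$ by at most $KD$. With (R3), this gives
$$Z_{l,k}(a')\ge\frac{\sqrt N}{4K^2},\qquad\rho_{l,k}(a')\le\frac{4K^3(1+D)}{\sqrt N}.\tag{11}$$
Since $\|a'\|_2\le2K\sqrt N$, every root at $a'$ lies within $8K^4(1+D)$ of $a'$. Its image under $f_l$ lies within $KD+8K^5(1+D)$ of $a_{l+1}$. By induction,
$$1+\|a_l^\pi-a_l\|_2\le(9K^5)^{l-2}\le C\qquad(2\le l\le n).\tag{12}$$
In the last layer, (R5) gives
$$|Z_n(a_n^\pi)-Z_n(a_n)|\le C\sqrt N\|v\|_\infty\le\frac{C}{\sqrt N}Z_n(a_n)\le\frac12Z_n(a_n).\tag{13}$$
All denominators along all paths are therefore positive, and $a_2\in U_2$.

**Step 2: Comparing the path sums.** Let primes denote values at $a_l^\pi$, and unprimed symbols values at $a_l$. For each neuron,
$$\rho'-\rho=\frac{[z']^+-[z]^+-\rho\,(Z'-Z)}{Z'}.\tag{14}$$
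For $l<n$, we have $\|z'-z\|_1\le\sqrt N\,K\|a_l^\pi-a_l\|_2\le C\sqrt N$. Also $\|\rho\|_1\le C\sqrt N$ and $\|Z'-Z\|_\infty\le C$. Equations 11 and 14 yield
$$\|\rho_l(a_l^\pi)-\rho_l(a_l)\|_1\le C.\tag{15}$$

Fix $j_2$. Unrolling equation 4 gives $c^2_{j_2}(a_2)=\sum_\pi A_\pi B_\pi$, where
$$A_\pi=\prod_{l=2}^{n-1}P_l[j_{l+1},j_l]\,\rho_{l,j_{l+1}}(a_l^\pi),\qquad B_\pi=p_{j_n}\,\rho_n(a_n^\pi).$$
Likewise $\hat c^{\,2}_{j_2}(a_2)=\sum_\pi\hat A_\pi\hat B_\pi$, with $a_l$ in place of $a_l^\pi$.

Every entry of $P_l$ and every $\rho$-factor in $A_\pi$ or $\hat A_\pi$ has magnitude at most $C/\sqrt N$. Hence $\sum_\pi|A_\pi|\le C$.

To compare $A_\pi$ with $\hat A_\pi$, exchange the $\rho$-factors one at a time. The exchange in layer $l$ costs at most
$$C\,N^{-(2n-5)/2}\,\big|\rho_{l,j_{l+1}}(a_l^\pi)-\rho_{l,j_{l+1}}(a_l)\big|.$$
As $a_l^\pi$ does not depend on $j_{l+1}$, we can sum over that index using equation 15. The other indices contribute a factor $N^{n-3}$. Thus $\sum_\pi|A_\pi-\hat A_\pi|\le C/\sqrt N$.

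Finally, (R5) gives $|p_k|/Z_n(a_n)\le K/N$, and $\rho_n(a_n)Z_n(a_n)=f$. With equations 13 and 14,
$$|\hat B_\pi|\le\frac{Kf}N,\qquad|B_\pi-\hat B_\pi|\le\frac{2K}N\Big(\eta+\frac{Cf}{\sqrt N}\Big).$$
Summing $A_\pi(B_\pi-\hat B_\pi)+(A_\pi-\hat A_\pi)\hat B_\pi$ over $\pi$ proves the first estimate in equation 9.

**Step 3: The train-free coefficients are nearly equal.** Abbreviate $\hat c^{\,l}=\hat c^{\,l}(a_l)$ and $\rho_l=\rho_l(a_l)$. We have $\|\hat c^{\,n}\|_\infty\le Kf/N$. Equations 3 and 11 then give $\|\hat c^{\,l}\|_\infty\le Cf/N$ for $2\le l\le n$.

Since $n\ge4$, the vector $u=\rho_3\odot\hat c^{\,4}$ satisfies $\|u\|_2\le Cf/N$. By (R2),
$$\hat c^{\,3}=P_3^\top u=\alpha\mathbf 1+e,\qquad\alpha=\kappa_3\mathbf 1^\top u,\quad e=E_3^\top u,\qquad|\alpha|,\ \|e\|_2\le\frac{Cf}N.$$
By (R4) and equation 10, $\rho_2=a_3/(\kappa_2\|a_2\|_1)+\delta$ with $\|\delta\|_\infty\le C/N$. Therefore
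$$\hat c^{\,2}=P_2^\top(\rho_2\odot\hat c^{\,3})=\alpha\frac{\|a_3\|_1}{\|a_2\|_1}\mathbf 1+\frac{\alpha E_2^\top a_3}{\kappa_2\|a_2\|_1}+\alpha P_2^\top\delta+P_2^\top(\rho_2\odot e).$$
Each of the last three terms has sup-norm at most $CfN^{-3/2}$:

- For the first, use (R4) and $\kappa_2\|a_2\|_1\ge\sqrt N/K^2$.
- For the second, use $\|P_2^\top\delta\|_\infty\le K\sqrt N\|\delta\|_\infty$.
- The third is at most $(K/\sqrt N)\|\rho_2\|_2\|e\|_2$, and $\|\rho_2\|_2\le C$.

Any two entries of $\hat c^{\,2}$ thus differ by at most $CfN^{-3/2}$. By conservation, their average with weights $a_2/\|a_2\|_1$ is $f/\|a_2\|_1$. This proves the second estimate in equation 9.

**Step 4: The first layer.** Equation 12 gives $\eta\le C\|v\|_2$. Since $b_n\le0$, we also have $f\le K\sqrt N\|v\|_2$. Using $\|a_2\|_1\le KN$, equation 9 implies
$$\Big|c^2_j(f_1(y))-\frac{f(y)}{\|f_1(y)\|_1}\Big|\le\frac{C\|v\|_2}{\|f_1(y)\|_1}\quad\text{for all }j,\tag{16}$$
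and the same bound for $\hat c^{\,2}$. By Step 1, $f_1(\tilde x^{(j)})\in U_2$ for every $j$. Proposition 1 and equation 1 therefore give
$$R_i(x)=\sum_jw_{ji}\big(x_i-\tilde x_i^{(j)}\big)\,c^2_j\big(f_1(\tilde x^{(j)})\big).$$
Applying equation 16 to the $j$-th term with $y=\tilde x^{(j)}$ proves equation 5. The formula for $\hat R_i(x)$ has $\hat c^{\,2}_j(f_1(x))$ as its last factor, so taking $y=x$ proves equation 6. ∎

### A.3 Proof of Proposition 3

Put $\psi(t)=t\varphi_1(t)$, so that $w_i(x_i-\tilde x_i)=x_i\,\rho\,\psi(w_i)$. Since $\sigma x=x$, replacing $w$ by $\sigma w$ preserves $\rho$ and replaces $\tilde x$ by $\sigma\tilde x$. The invariance of $\mu$ also gives $M\circ\sigma=M$. Averaging over $w$ and $\sigma w$, we obtain
$$\mathcal D_i[F]-\mathcal D_k[F]=\frac{x_i}2\,\mathbb E_\mu\Big[\frac{\rho}{M(\tilde x)}\big(\psi(w_i)-\psi(w_k)\big)\big(F(\tilde x)-F(\sigma\tilde x)\big)\Big].$$
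The integrand vanishes for inactive neurons. It also vanishes if $w_i$ and $w_k$ are both positive or both non-positive, because then $\sigma\tilde x=\tilde x$.

For an active neuron with $w_i>0\ge w_k$, we have $\psi(w_i)>\psi(w_k)$ and
$$\tilde x_i=x_i(1-\rho)<x_i(1-\lambda_1\rho)=\tilde x_k .$$
As $F$ prefers $i$ to $k$, it follows that $F(\sigma\tilde x)>F(\tilde x)$, and the integrand is negative. If $w_k>0\ge w_i$, both differences change sign, so it is again negative. These cases have positive probability. ∎

### A.4 Proof of Proposition 4 and of the Claim in Section 5.2

We use three standard facts (Vershynin, 2018, Theorems 2.6.3, 2.8.1 and 4.4.5). Constants depend on the sub-Gaussian or sub-exponential norms.

- For independent centered sub-Gaussian $X_k$ and a fixed vector $a$, $\Pr(|\sum_k a_kX_k|>t\|a\|_2)\le2e^{-ct^2}$.
- An average of $N$ i.i.d. sub-exponential variables deviates from its mean by more than $t\le1$ with probability at most $2e^{-cNt^2}$.
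- An $N\times N$ matrix with independent centered sub-Gaussian entries has operator norm $O(\sqrt N)$ with probability tending to one.

All bounds below hold with probability tending to one. Let $Y$ consist of $x$ and the first-layer roots. This set has at most $N+1$ points and depends only on the first layer.

**Regularity.** The uniform law of large numbers gives $\|a_2(y)\|_1/N\to M(y)$ uniformly on $Q$. Also $\max_j\|w_j\|_2=O(\sqrt{\log N})$ and $\sum_j\|w_j\|_2^2=O(N)$. Hence, for $l=2$ and uniformly on $Y$,
$$\|a_l\|_1=\Theta(N),\qquad\|a_l\|_2=\Theta(\sqrt N),\qquad\|a_l\|_\infty=O(\sqrt{\log N}).\tag{17}$$
Given the lower layers, $W_la_l$ has i.i.d. entries $\mathcal N(0,2\|a_l\|_2^2/N)$. The first two facts and a union bound over $Y$ carry equation 17 to all $l\le n$.

For $2\le l<n$, the entries of $P_l$ are i.i.d. with mean $\kappa_l=(1-\lambda_l)/\sqrt{\pi N}$. Both $\sqrt NW_l$ and $\sqrt NE_l$ have i.i.d. centered sub-Gaussian entries. So $W_l$ and $E_l$ have operator norm $O(1)$ and entries $O(\sqrt{\log N/N})$. Since $a_l$ is independent of $E_l$, the first fact gives $\|E_la_l\|_\infty=O(\sqrt{\log N})$ on $Y$.

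It remains to bound $E_2^\top a_3$, whose factors are dependent. Let $E^{(j)}$ be column $j$ of $E_2$. Let $a_3^{(j)}$ be computed like $a_3$, but with column $j$ of $W_2$ set to zero. Then
$$\|a_3-a_3^{(j)}\|_2\le\|W_2\|_{\rm op}\|a_2\|_\infty=O(\sqrt{\log N}),$$
so $|E^{(j)}\cdot(a_3-a_3^{(j)})|=O(\sqrt{\log N})$. The vector $a_3^{(j)}$ is independent of $E^{(j)}$ and has norm $O(\sqrt N)$. The first fact and a union bound over $j$ and $Y$ give $|E^{(j)}\cdot a_3^{(j)}|=O(\sqrt{\log N})$.

Thus (R1)–(R4) hold on $Y$ for every $K\ge\log N$.

**Part (a).** Take $K=(\log N)^{r+1}$. On $Y$, we have $p\cdot a_n\ge v\cdot a_n=f\ge\frac12\min_QF$, which gives (R5). Moreover, $K^q\|v\|_2\to0$. Since $|w_{ji}(x_i-\tilde x_i^{(j)})|\le x_i|w_{ji}|$, the sums $\sum_j|\omega_{ij}|$ and $\sum_j|\hat\omega_{ij}|$ are $O(1)$. The errors in Proposition 2 therefore vanish.

In the main terms, we may replace $f$ by $F$ and $\|f_1\|_1$ by $NM$, because both approximations are uniform on $Y$. The law of large numbers gives the stated limits.

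**The limiting kernel.** The following computation is standard (Cho & Saul, 2009; Daniely et al., 2016). For centered jointly Gaussian $g,g'$ with standard deviations $\tau,\tau'$ and correlation $t$,
$$\mathbb E\big([g]^+[g']^+\big)=\tfrac12\tau\tau'J(t),\qquad J(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi}.$$
On $[0,1]$, the function $J$ is positive and strictly increasing, and $J(1)=1$.

For a first layer without biases, let $\Gamma_2(y,y')=\mathbb E_\mu\big([w\cdot y]^+[w\cdot y']^+\big)$ and $\nu(y)=\Gamma_2(y,y)^{1/2}$. Define
$$\Gamma_{l+1}(y,y')=\nu(y)\nu(y')\,J\Big(\frac{\Gamma_l(y,y')}{\nu(y)\nu(y')}\Big).\tag{18}$$
Then $a_l(y)\cdot a_l(y')/N-\Gamma_l(y,y')\to0$ uniformly over pairs from $Y$, also after adding a fixed point with $\nu>0$ to $Y$. For $l=2$, this is the uniform law of large numbers. The induction step follows from the second fact, a union bound and the uniform continuity of $J$.

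**Part (b).** Each $w$ has a negative entry, so all roots lie in
$$Q=\{y:\ 0\le y\le x,\ \|y\|_\infty\ge(1-\lambda_1)\min_ix_i\}.$$
Since $d\ge2$, both $M$ and $\nu$ are positive at every non-zero $y\ge0$. So Assumption 1 holds. Equation 17, applied to $x^*$, gives $\|v\|_\infty=O(\sqrt{\log N}/N)$. Part (a) thus applies with $F=\Gamma_n(\cdot,x^*)$, which is continuous and positive on $Q$.

Let $y_i>y_k$. By the symmetry of $\mu$,
$$\Gamma_2(y,x^*)-\Gamma_2(\sigma y,x^*)=\tfrac12\,\mathbb E_\mu\Big[\big([w\cdot y]^+-[w\cdot\sigma y]^+\big)\big([w\cdot x^*]^+-[w\cdot\sigma x^*]^+\big)\Big].$$
Each factor is zero or has the sign of $w_i-w_k$. Both are positive near $w=e_i-\epsilon e_k$ for small $\epsilon>0$, where $e_i,e_k$ are standard basis vectors. The expectation is therefore positive. Since $\nu(\sigma y)=\nu(y)$ and $J$ is strictly increasing, equation 18 preserves the strict inequality. Hence $F$ prefers $i$ to $k$.

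Neurons near $e_i-\epsilon e_k$ are also active at $x$, so Proposition 3 gives $\mathcal D_i[F]<\mathcal D_k[F]$. The two train-free limits agree by symmetry. ∎

**The last layer in Section 5.2.** Here $Q=\{x,x_{-1},\dots,x_{-d}\}$, $M(y)=\|y\|_1/d$ and $\Gamma_2(y,y')=y\cdot y'/d$. The points of $Q$ are non-zero and pairwise non-parallel.

Suppose that $\Gamma_l$, restricted to $Q$, is the Gram matrix of non-zero, pairwise non-parallel vectors $u_y$. The functions $g\mapsto[g\cdot u_y]^+$ are linearly independent, because each has a kink on its own hyperplane. Their Gram matrix under the standard Gaussian measure is $\Gamma_{l+1}/2$, which is therefore positive definite. By induction, $\Gamma_n$ is invertible on $Q$.

Given positive values $F$ on $Q$, solve $\Gamma_n\beta=F$ and set $v=\sum_{y\in Q}\beta_y\,a_n(y)/N$. This last layer satisfies the hypotheses of part (a). ∎

**Remark 3 (A random last layer).** Under Assumption 1, let $v$ instead have independent $\mathcal N(0,1/N)$ entries, so that the logit's pre-activation has standard deviation of order one. The first fact gives $p\cdot a_n=\Theta(\sqrt N)$ and $f=O(\sqrt{\log N})$ on $Y$. Hence (R5) holds with $K=\log N$. The polynomially many vectors $a_n^\pi-a_n$ are independent of $v$, so equation 12 and a union bound give $\eta\le C\sqrt{\log N/N}$. Using these bounds in Step 4 proves equations 5 and 6 with $K^q\|v\|_2$ replaced by $(\log N)^{O(1)}/\sqrt N$.

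### A.5 Proof of Proposition 5

Consider $m$ variables with values in $\{1,\dots,V\}$, where $V\ge2$. We are given a list of non-empty *forbidden sets* $H$ of variable–value pairs. An assignment is *valid* if it contains no forbidden set. Put $\theta=V-1$. We construct a network of depth $m+2$ with
$$f(x)=1,\qquad R_1(x)=\theta^{-m}\cdot\#\{\text{valid assignments}\}.\tag{19}$$

**The network.** The input and the next $m$ activation vectors contain *selectors* $s_1,\dots,s_V$, a *wire* $\ell_{t,r}$ for each variable $t$ and value $r$, and one further wire $e$. Write $S=\sum_rs_r$. In the input, all wires equal one, the first feature is $s_1=\theta$, and the other selectors are zero.

Layer $t\le m$ maps every wire $h$ to $[2h-1]^+$ and computes the new selectors
$$s_r\leftarrow[\,2S/\theta+2\ell_{t,r}-2\,]^+ .$$
Layer $m+1$ maps $e$ to $[2e-1]^+$ and computes
$$u=u'=[\,2S/\theta-1\,]^+,\qquad g_H=\Big[\,2e-\sum_{(t,r)\in H}\ell_{t,r}-1\Big]^+ .$$
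The output is $[\,2u-2u'+2e-\sum_Hg_H-1\,]^+$.

In the ordinary forward pass, all wires stay at one. Thus every $g_H$ vanishes and $f(x)=1$.

**The paths.** All biases are negative, so Proposition 1 applies. Only positive weights contribute to equation 4. A contributing path from the first feature therefore visits one selector $s_{r_t}$ in each layer $t\le m$, then $u$, then the output. These paths correspond to the assignments $(r_1,\dots,r_m)$.

We claim that, along such a path, the input of layer $t\le m+1$ has $S=\theta$, the wires $\ell_{t',r_{t'}}$ with $t'<t$ equal to zero, and all other wires equal to one. This holds for $t=1$.

Suppose that it holds for some $t\le m$. The visited selector has $Z=4$ and $z=2$, so $\rho=\frac12$. The path gains the factor $(2/\theta)\cdot\frac12=1/\theta$. The root halves all selectors and the wire $\ell_{t,r_t}$, and changes nothing else. Applying the layer to this root sets $\ell_{t,r_t}$ to zero and preserves the other wires. The visited selector becomes $[1+1-2]^+=0$. Each of the other $\theta$ selectors becomes $[1+2-2]^+=1$. This proves the claim.

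At the neuron $u$, we have $Z=2$ and $z=1$, giving another factor $1/\theta$. Applying layer $m+1$ to its root yields $u=u'=0$ and $e=1$. It also yields $g_H=1$ if the assignment contains $H$, and $g_H=0$ otherwise.

The output neuron then has $Z=2$ and $z=1-\sum_Hg_H$. Its factor $2\rho$ is one for a valid assignment and zero otherwise. Summing over the paths and multiplying by $x_1=\theta$ gives equation 19.

**The reductions.** For (a), take a CNF formula with non-empty clauses and $V=2$. For each clause, forbid the set of variable–value pairs that falsify its literals. Then $\theta=1$, the parameters lie in the stated sets, and $R_1(x)$ is the number of satisfying assignments. Computing this number is #P-hard (Valiant, 1979), and deciding whether it is positive is NP-hard.

For (b), take a graph on $V\ge m$ vertices. Forbid $\{(t,r),(t',r')\}$ whenever $t\ne t'$ and the vertices $r,r'$ are equal or non-adjacent. Then $R_1(x)>0$ exactly if the graph has an $m$-clique. The network has depth $m+2$ and size $V^{O(1)}$. Under the Exponential Time Hypothesis, $m$-Clique cannot be decided in time $g(m)V^{o(m)}$ for any computable $g$ (Chen et al., 2006). ∎
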